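# Tall and Wide Together: Which Sets of Transmission Durations Beat Square-Root Staffing for URLLC Traffic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandwidth for Ultra Reliable Low Latency Communications (URLLC) is commonly dimensioned by stretching every transmission to its deadline and adding a square-root safety margin to the mean load. We ask what margin is needed if each packet must still start on arrival and run without interruption, but its duration is chosen adaptively from a fixed finite menu. We consider one-shot transmissions, Poisson traffic of large rate $\lambda$ with a fixed class mix, and a blocking target $e^{-\lambda}\le\delta\le\lambda^{-2}$. For every menu we find the optimal margin up to constant factors. Writing $\ell=\log(1/\delta)$, it has order: 1) $\sqrt{\lambda\ell}$ for one duration; 2) $\sqrt\lambda+\ell$ for two durations whose ratio is not an integer; and 3) $\ell$ for two durations whose ratio is an integer, and for any three or more durations. The last order cannot be improved even by queuing, preemption or knowledge of future arrivals.

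## I. Introduction

A URLLC packet occupies a rectangle in the time-frequency plane. Its codeword fixes the area, and the Base Station (BS) chooses the shape. Anand and de Veciana [1] compared 'tall' and 'wide' rectangles in a system where a packet is either sent on arrival or lost. Their analysis favors the widest shape that the deadline allows, and they dimension the system by the square-root staffing rule.

In that comparison all packets of a class have the same shape. A BS could instead send tall packets when the band is quiet and wide ones when it is busy. Changing the mix moves work in time, much as a queue would, although no packet waits. However, every choice also determines when bandwidth will be released, so correcting one fluctuation creates another one later.

A frame structure offers only a few transmission durations. This leads to the question studied here: *which menus of durations allow a BS to beat square-root staffing?*

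The answer involves divisibility. When $\delta$ is polynomially small in $\lambda$, the menus $\{2,4\}$ and $\{7,14\}$ need only a logarithmic margin. The menus $\{4,7\}$ and $\{4,14\}$ need a margin of order $\sqrt\lambda$. Any three durations, commensurate or not, again need only a logarithmic margin.

### A. Related Work

The closest work is [1], whose one-shot model we use. It builds on the queuing models of [2], and its widest-shape and square-root prescriptions have been adopted in work on network slicing [3]. Square-root staffing itself is classical [4].

Nakahira, Ferragut and Wierman [5] prove that serving each job at constant rate up to its deadline minimizes the variance of the total rate among distributed policies. They also bound the performance of centralized policies, which in their model can change the rates of jobs in service. Our scheduler makes one irrevocable choice per packet from a finite set.

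Loss systems in which bandwidth and holding time depend on the occupancy at arrival go back to Kaufman [6]; see [7] for a later treatment. That literature evaluates blocking under prescribed threshold or retry rules. Moldable jobs in a loss system are studied in [8], with the aim of minimizing execution time while blocking vanishes. We know of no earlier result that determines the optimal margin as a function of the menu.

We borrow two ideas. The first is that right half-plane zeros limit the accuracy of a linear regulator [9], a consideration which also appears in the control of flexible loads [10]. The second is that several box filters can jointly invert what one cannot [11], with stability governed by Diophantine approximation [12]. Our problem additionally requires causal filters, sharp bounds for every choice of lengths, and a converse for nonlinear policies.

### B. Our Contributions

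In the regime stated in the abstract, we obtain the following.

1. *Classification of menus:* We determine the order of the optimal margin for every finite menu (Theorem 1).
2. *An obstruction for two durations:* If the ratio is not an integer, there is a damped oscillation on which the two shapes act identically. It forces a margin of order $\sqrt\lambda$ under every causal policy.
3. *Order-optimal schedulers:* We match all the lower bounds with schedulers that use at most two counters per class. The main analytical step is an inequality for difference quotients on the half-line, which holds for any three step sizes without a Diophantine assumption.

### C. Organization

Sec. II gives the model, the main theorem and the lower bounds. Sec. III constructs the schedulers, and Sec. IV concludes. The proofs are in the Appendix.

## II. Performance Analysis: Limits on the Safety Margin

### A. System Model – A Menu of Durations

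The system has bandwidth $W$ and is empty at time zero. There are $C$ classes with independent Poisson arrivals of rates $\lambda_c=p_c\lambda$, where the $p_c>0$ are fixed and sum to one. A class $c$ packet has a fixed area $a_c>0$, which is $r_c/\kappa$ in the notation of [1]. The mean load is
$$m:=\sum_c\lambda_ca_c .$$

The *menu* is a nonempty finite set $\mathcal S$ of durations, none exceeding the deadline $d$. We choose the time unit so that $\min\mathcal S=1$. As in [1], time is not slotted and only the total bandwidth is constrained. There are no re-transmissions.

**Assumption 1 (Immediate, irrevocable scheduling).** A class $c$ packet arriving at time $t$ is either dropped or given bandwidth $a_c/s$ throughout $[t,t+s)$, for some $s\in\mathcal S$. The bandwidth in use, $X(t)$, may never exceed $W$. The decision may depend on all arrivals up to time $t$ and on independent randomization.

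The blocking probability of class $c$ is
$$p_{b,c}:=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of class } c \text{ packets dropped in }[0,T]]}{\lambda_cT}.$$

**Definition 1.** A policy is *$\delta$-reliable* if $p_{b,c}\le\delta$ for all $c$. Let $W^*$ be the infimum of the bandwidths that admit a $\delta$-reliable policy. The *safety margin* is $W^*-m$.

Throughout, $\ell:=\log(1/\delta)$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of "large $\lambda$", depend only on $\mathcal S$, $d$ and $(p_c,a_c)_c$. We work in the range
$$2\log\lambda\le\ell\le\lambda . \tag{1}$$
The first inequality ensures that no appreciable bandwidth can be saved just by discarding traffic.

### B. Bandwidth Scaling

**Theorem 1.** *Under Assumption 1, for large $\lambda$ and uniformly in the range (1),*
$$
W^*-m\asymp
\begin{cases}
\sqrt{\lambda\ell}, & \mathcal S=\{1\},\\
\sqrt\lambda+\ell, & \mathcal S=\{1,b\},\ b\notin\mathbb Z,\\
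\ell, & \mathcal S=\{1,b\},\ b\in\{2,3,\dots\},\ \text{ or }\ |\mathcal S|\ge3 .
\end{cases}
$$

*Remarks:* For $\delta=\lambda^{-2}$ the three orders are $\sqrt{\lambda\log\lambda}$, $\sqrt\lambda$ and $\log\lambda$. In particular, widening a shape can be harmful. Replacing the menu $\{1,2\}$ by $\{1,5/2\}$ raises the margin from order $\log\lambda$ to order $\sqrt\lambda$. The constants are not uniform over menus, and we make no numerical claim at moderate loads.

The theorem follows from Propositions 1–4 and the elementary bound (3) below.

### C. Effect of Deadlines and Static Shapes

Call a policy *static* if each packet's duration is drawn independently from a distribution on $\mathcal S$ specified for its class. Its dropping rule is arbitrary. With one duration every policy is static. The next result is proved in Appendix A by standard estimates.

**Proposition 1.** *Assume (1) and let $\lambda$ be large.*

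1. *Every $\delta$-reliable static policy has $W-m\gtrsim\sqrt{\lambda\ell}$.*
2. *Every $\delta$-reliable policy has $W-m\gtrsim\ell$. This remains true for schedulers that queue, preempt, vary rates and know all future arrivals, if packets not completed by their deadlines count as dropped.*

### D. Effect of a Non-Integer Ratio

Let $h_s:=s^{-1}\mathbf 1_{[0,s)}$ be the profile of a unit-area packet of duration $s$. Its Laplace transform is $\hat h_s(z)=(1-e^{-sz})/(sz)$. The following is proved in Appendix B.

**Proposition 2.** *Let $\mathcal S=\{1,b\}$ with $b\notin\mathbb Z$. There is a $z$ with $\operatorname{Re}z>0$ and $\hat h_1(z)=\hat h_b(z)\ne0$. Under Assumption 1 and (1), for large $\lambda$, every $\delta$-reliable policy has $W-m\gtrsim\sqrt\lambda$.*

*Remarks:* For $b=3/2$ one can take $z=\log4+2\pi i$. An admitted packet makes the same contribution to the transform of $X$ at $z$ whichever shape it receives. The BS therefore cannot cancel this component of future arrival noise.

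Three durations have no such common point. Otherwise there would be a $g\in\mathbb C$ with $e^{-sz}=1-gs$ at four values of $s$, including zero. The function $e^{-2s\operatorname{Re}z}-|1-gs|^2$ would then have four real zeros, although its third derivative never vanishes. Theorem 2 below is a quantitative form of this observation.

## III. Performance Analysis with Adaptive Durations

For the upper bounds we give each class its own sub-band and add the margins. It thus suffices to treat one class of unit area, with large $\lambda$ and $\ell\ge2\log\lambda$. We assume this throughout the section.

Let $A(t)$ count the arrivals and let $\tilde A(t)=A(t)-\lambda t$ for $t\geq 0$. Functions and measures in convolutions vanish on $(-\infty,0)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Bernstein's inequality for Poisson integrals [13] gives, for bounded $g\in L^2$ and $v>0$,
$$\mathbb P\Big(|g*d\tilde A(t)|>\sqrt{2\lambda v}\,\|g\|+v\|g\|_\infty\Big)\le2e^{-v}. \tag{2}$$

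Our schedulers assign durations as if the bandwidth were infinite, and drop a packet only if it does not fit. Let $Y(t)\ge X(t)$ be the bandwidth that would be in use without drops. Each packet needs bandwidth at most one, and Poisson arrivals see time averages. So the policy is $\delta$-reliable if $\mathbb P(Y(t)>W-1)\le\delta$ for all $t\ge d$.

Always using duration one, and applying (2) with $g=h_1$ and $v=2\ell$, gives
$$W^*-\lambda\lesssim\sqrt{\lambda\ell}+\ell . \tag{3}$$
This is $O(\ell)$ when $\ell/\lambda$ is bounded below. We may therefore assume from now on that $\ell/\lambda$ is smaller than any convenient constant.

### A. A Counter-Based Scheduler

Let $\mathcal S'$ consist of one or two durations from $\mathcal S\setminus\{1\}$. For each $s\in\mathcal S'$, let $U_s(t)$ be a control signal computed from the arrivals up to time $t$. Let $u_s$ be $U_s$ clipped to $[-\lambda/8,\lambda/8]$. The scheduler operates as follows.

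1. A counter $Z_s$ starts at zero and grows at rate $\lambda/8+u_s(t)$.
2. If some $Z_s\ge1$ when a packet arrives, the packet is assigned the smallest such $s$, and that counter is reduced by one.
3. Otherwise the packet is assigned duration one.

The next lemma, proved in Appendix C, shows that this scheduler behaves like a linear system.

**Lemma 1.** *Suppose that $\mathbb P(|U_s(t)|>\lambda/8)\le3\delta^4$ and $\mathbb E\,U_s(t)^2\lesssim\lambda^2$ for all $s$ and $t$. Then for each $t\ge d$,*
$$Y(t)=\lambda+h_1*d\tilde A(t)+\sum_{s\in\mathcal S'}(h_s-h_1)*U_s(t)+R(t), \tag{4}$$
*where $|R(t)|\lesssim\ell$ with probability at least $1-\delta/2$.*

### B. Two Arbitrary Durations

Two shapes cannot always cancel the arrival noise, but they can postpone it, since
$$h_1+\frac b{b-1}(h_b-h_1)=\frac1{b-1}\mathbf 1_{[1,b)} . \tag{5}$$
The BS then sees each peak one time unit in advance and can make room for it. It has to provision for the mean size of a peak, of order $\sqrt\lambda$, rather than for its upper $\delta$-quantile. Appendix D makes this precise.

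**Proposition 3.** *If $\mathcal S=\{1,b\}$ with $b>1$, then $W^*-\lambda\lesssim\sqrt\lambda+\ell$.*

### C. An Integer Ratio or Three Durations

In the remaining cases, causal filters cancel nearly all the noise. The following theorem is proved in Appendix E.

**Theorem 2.** *Let $\mathcal S'=\{b\}$ with $b\ge2$ an integer, or let $\mathcal S'=\{b,b'\}$ with arbitrary real $1<b<b'$. For every $\eta\in(0,1]$ there are real functions $y_s$ on $[0,\infty)$ such that, with*
$$x:=h_1+\sum_{s\in\mathcal S'}y_s*(h_s-h_1),$$
*we have*
$$\|x\|^2\lesssim\eta,\qquad\|x\|_\infty\lesssim1,\qquad\|y_s\|^2\lesssim\eta^{-1},\qquad\|y_s\|_\infty\lesssim\eta^{-1}.$$
*The constants depend only on $\mathcal S'$.*

*Remarks:* With $U_s=y_s*d\tilde A$, the function $x$ is the response of the load to one extra arrival. The theorem trades a load variance of $O(\lambda\eta)$ against a control variance of $O(\lambda/\eta)$. Choosing $\eta$ proportional to $\ell/\lambda$ gives the last upper bound; see Appendix F.

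**Proposition 4.** *If $\mathcal S=\{1,b\}$ with $b\ge2$ an integer, or if $|\mathcal S|\ge3$, then $W^*-\lambda\lesssim\ell$.*

## IV. Conclusions

For one-shot Poisson traffic in the range (1), the order of the safety margin depends on the menu only through its size and, for two durations, on whether one divides the other. Three durations, or two with an integer ratio, achieve the same order as an unrestricted scheduler. Two durations with a non-integer ratio leave a term of order $\sqrt\lambda$, but its coefficient no longer grows with the reliability requirement.

We have not determined the leading constants. We have also not treated HARQ, whose feedback delays add further time lags to the problem.

## Appendix

### A. Proof of Proposition 1

Let $B(T)$ be the total area dropped in $[0,T]$. A $\delta$-reliable policy satisfies
$$\limsup_{T\to\infty}\mathbb EB(T)/T\le m\delta . \tag{6}$$

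Let $\Pi$ be Poisson with mean $\nu\ge1$. Stirling's bound and the inequality $n\log(n/\nu)-n+\nu\le(n-\nu)^2/\nu$ give $\mathbb P(\Pi=n)\ge e^{-(n-\nu)^2/\nu}/(e\sqrt n)$ for $n\ge1$. Summing over the $n$ with $(n-\nu)/\sqrt\nu\in[u+1,u+3]$ yields
$$\mathbb E(\Pi-\nu-u\sqrt\nu)^+\gtrsim\sqrt\nu\,e^{-2u^2},\qquad0\le u\le\sqrt\nu . \tag{7}$$

*Part 1.* Let $Y(t)$ be the bandwidth the static policy would use without drops. For $t\ge d$ it is a weighted sum of independent Poisson variables, with mean $m$ and a law independent of $t$. Since $\int_0^T(Y-W)^+\le\int_0^T(Y-X)\le B(T)$, we have $\mathbb E(Y(t)-W)^+\le m\delta$.

One of the Poisson variables has mean $\nu\asymp\lambda$. By Jensen's inequality we may replace the others by their means. Suppose $W-m\le\gamma\sqrt{\lambda\ell}$ for a small constant $\gamma>0$. Then (7) applies with $2u^2\le\ell/2$ and gives $\lambda\delta\gtrsim\sqrt{\lambda\delta}$. This contradicts $\lambda\delta\le1/\lambda$ for large $\lambda$.

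*Part 2.* Suppose $W-m\le\gamma\ell$ with $0<\gamma\le1$, and put $T=\lambda/(\gamma\ell)$. The packets that arrive in a given interval of length $T$ and are delivered have total area at most
$$W(T+d)\le mT+O(\lambda).$$
Replace the other classes by their means, and apply (7) to class 1 with $\nu=\lambda_1T$ and $u\asymp\lambda/\sqrt\nu\asymp\sqrt{\gamma\ell}$. For small $\gamma$ we have $u\le\sqrt\nu$ and $2u^2\le\ell/4$.

Summing over consecutive intervals and using (6) gives $mT\delta\gtrsim\sqrt{\lambda T}\,\delta^{1/4}$. Hence $\delta^{3/4}\lambda\gtrsim\sqrt{\gamma\ell}$, which contradicts $\delta\le\lambda^{-2}$ for large $\lambda$. ∎

### B. Proof of Proposition 2

*Existence of $z$.* Let $\sigma_*>0$ solve $be^{-\sigma}+e^{-b\sigma}=b-1$. For $0\le\sigma\le\sigma_*$,
$$|b-1-e^{-b\sigma}|\le be^{-\sigma}\le b-1+e^{-b\sigma},$$
where the second inequality is Bernoulli's. By the law of cosines there are continuous functions $\theta,\phi:[0,\sigma_*]\to[0,\pi]$ with
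$$be^{-\sigma}e^{i\theta}=b-1+e^{-b\sigma}e^{i\phi}.$$
The pair $(\theta,\phi)$ equals $(0,0)$ at $\sigma=0$ and $(0,\pi)$ at $\sigma=\sigma_*$. Since $\operatorname{dist}(b,\mathbb Z)\in(0,1/2]$, some $\sigma>0$ satisfies $\phi-b\theta=2\pi\operatorname{dist}(b,\mathbb Z)$.

Choose $j=\pm1$ with $jb\equiv\operatorname{dist}(b,\mathbb Z)\pmod1$, and put $z=\sigma-i(\theta+2\pi j)$. Then $be^{-z}=b-1+e^{-bz}$, which says that $\hat h_1(z)=\hat h_b(z)=:H$. Moreover $H\ne0$, because $|e^{-z}|<1$.

*The lower bound.* Let $(t_n,c_n)$ be the arrival times and classes, and put
$$\xi_t=\sum_{t_n>t}a_{c_n}e^{-z(t_n-t)}.$$
Whatever durations are chosen after time $t$,
$$\int_t^\infty e^{-z(u-t)}(W-X(u))\,du=G_t-H\xi_t+H\int_{(t,\infty)}e^{-z(u-t)}dB(u). \tag{8}$$
Here $G_t$ is determined by the arrivals and decisions up to time $t$, so it is independent of $\xi_t$.

Let $\xi'_t$ be an independent copy of $\xi_t$ and let $\zeta=\operatorname{Re}(\xi_t-\xi'_t)$. The cumulants of $\zeta$ are proportional to $\lambda$, so $\mathbb E\zeta^2\asymp\lambda$ and $\mathbb E\zeta^4\lesssim\lambda^2$. The triangle and Hölder inequalities give
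$$\mathbb E|G_t-H\xi_t|\ge\frac{|H|}2\,\mathbb E|\zeta|\ge\frac{|H|}2\,\frac{(\mathbb E\zeta^2)^{3/2}}{(\mathbb E\zeta^4)^{1/2}}\gtrsim\sqrt\lambda .$$
Since $W-X\ge0$, (8) implies
$$\sqrt\lambda\lesssim\mathbb E\int_{(t,\infty)}e^{-\sigma(u-t)}\big[(W-X(u))\,du+|H|\,dB(u)\big].$$

Average over $t\in[0,T]$ and let $T\to\infty$. The unfinished admitted area never exceeds $Wd$. So by (6), the long-run mean of $W-X$ is at most $W-m+m\delta$. We obtain
$$\sqrt\lambda\lesssim W-m+(1+|H|)m\delta ,$$
and $m\delta=O(1/\lambda)$. ∎

### C. Proof of Lemma 1

The number of packets assigned duration $s\in\mathcal S'$ by time $t$ is
$$A_s(t)=\int_0^t(\lambda/8+u_s)-Z_s(t),$$
and $Y=h_1*dA+\sum_s(h_s-h_1)*dA_s$. For $t\ge d$ the constant rate $\lambda/8$ contributes nothing, since $\int(h_s-h_1)=0$. Thus (4) holds with
$$R=\sum_s(h_s-h_1)*(u_s-U_s)-\sum_s(h_s-h_1)*dZ_s .$$

By Cauchy–Schwarz, $\mathbb E|u_s(t)-U_s(t)|\lesssim\lambda\delta^2\le\delta/\lambda$. The first sum therefore exceeds one in absolute value with probability $O(\delta/\lambda)$.

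The second sum is a fixed linear combination of the values $Z_s(t)$, $Z_s(t-1)$ and $Z_s(t-s)$. The total $Z=\sum_sZ_s$ is nonnegative and grows at rate at most $\lambda/2$. Every arrival reduces it by one, except those assigned duration one, at which $Z<2$. Hence
$$Z(t)\le2+\sup_{0\le v\le t}\big(\lambda v/2-A(t)+A(t-v)\big).$$
The exponential of the expression in parentheses is a supermartingale in $v$, because $1/2+e^{-1}-1<0$. It follows that $\mathbb P(Z(t)>2+2\ell)\le\delta^2$. A union bound finishes the proof. ∎

### D. Proof of Proposition 3

Let $\eta=K\ell/\lambda$ and $\nu=K(\sqrt\lambda+\ell)/\lambda$, with $K$ a large constant. We may assume that $\eta,\nu\le1$. Define
$$V=\frac1{b-1}\,h_\eta*\mathbf 1_{[1,b)}*d\tilde A,\qquad P(t)=\max_{t\le u\le t+1}|V(u)| .$$
The value $V(u)$ depends only on arrivals up to time $u-1$, so $P(t)$ is known at time $t$. Use the control
$$U_b=\frac b{b-1}\,h_\eta*d\tilde A+\beta,\qquad\beta'=\frac{2b}{b-1}P-\nu\beta,\quad\beta(0)=0 .$$

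*Size of the control.* The variables $\Xi_n=\sup_{n\le u\le n+1}|\tilde A(u)-\tilde A(n)|$, $n\ge0$, are independent. Doob's $L^2$ inequality, applied to $e^{\pm\theta\tilde A/2}$, gives $\mathbb Ee^{\theta\Xi_n}\le8e^{\lambda\theta^2}$ for $0\le\theta\le1$. Using convexity of the logarithmic moment generating function when $\theta<\lambda^{-1/2}$, we get
$$\log\mathbb Ee^{\theta\Xi_n}\lesssim\theta\sqrt\lambda+\theta^2\lambda,\qquad0\le\theta\le1 .$$

Now $P(t)$ is at most a constant times the sum of the $\Xi_n$ whose intervals meet $[t-b-1,t]$. Therefore $0\le\beta(t)\le\sum_nw_n\Xi_n$, for deterministic weights with $0\le w_n\lesssim1$ and $\sum_nw_n\lesssim1/\nu$. The constants here do not depend on $K$.

Take $\theta=128\ell/\lambda$, which we may assume satisfies $\theta w_n\le1$ for all $n$. Then $\log\mathbb Ee^{\theta\beta(t)}\lesssim\theta\lambda/K$. For large $K$ this gives
$$\mathbb Ee^{\theta\beta(t)}\le e^{\theta\lambda/32}. \tag{9}$$
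Hence $\mathbb P(\beta(t)>\lambda/16)\le\delta^4$ and $\mathbb E\beta(t)^2\lesssim\lambda^2$.

The first term of $U_b$ has variance $O(\lambda/\eta)=O(\lambda^2)$. By (2) with $v=4\ell$, for large $K$ it exceeds $\lambda/16$ in absolute value with probability at most $2\delta^4$. So Lemma 1 applies.

*Size of the load.* Put $x_0=h_1-h_1*h_\eta$, so that $\|x_0\|_\infty\le1$ and $\|x_0\|^2\le2\eta$. The function $\Lambda(u)=\int_0^u(h_1-h_b)$ is nonnegative and supported on $[0,b]$, with $\int_0^1\Lambda=(b-1)/(2b)$. Also $(h_b-h_1)*\beta=-\Lambda*\beta'$. By (4) and (5), for $t\geq d$,
$$Y-\lambda=x_0*d\tilde A+\Big(V-\frac{2b}{b-1}\Lambda*P\Big)+\nu\,\Lambda*\beta+R .$$

The first term is $O(\ell)$ except with probability $2\delta^4$, by (2). The second is nonpositive, because $P(t-u)\ge|V(t)|$ for $0\le u\le1$. By Jensen's inequality, the average $\Lambda*\beta(t)/\int\Lambda$ also satisfies (9). So the third term is $O(\nu\lambda)=O(\sqrt\lambda+\ell)$ except with probability $\delta^4$.

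Together with Lemma 1, this gives $Y(t)\le\lambda+O(\sqrt\lambda+\ell)$ with probability at least $1-\delta$. ∎

### E. Proof of Theorem 2

Here constants depend only on $\mathcal S'$. Test functions are smooth, complex-valued functions on $[0,\infty)$ with bounded support. They need not vanish at zero. Define
$$S_sf=f(\cdot+s),\qquad D_s=\frac{S_s-I}s,\qquad E_s=D_s-D_1,\qquad J_T=\frac1T\int_0^TS_s\,ds .$$
Write $D=D_1$, $J=J_1$ and $\|Ef\|=\sum_{s\in\mathcal S'}\|E_sf\|$. These operators commute and are bounded on $L^2$, and $S_s$ and $J_T$ are contractions. We use repeatedly that
$$(J_Tf)'=D_Tf,\qquad\|D_sf\|\le\|f'\|,\qquad\|f\|_\infty^2\le2\|f\|\,\|f'\| .$$

Let $(\xi_1,\xi_2)$ be uniform on the triangle $\{\xi_1,\xi_2\ge0,\ \xi_1+\xi_2\le1\}$, and put $M_sf(t)=\mathbb Ef(t+\xi_1+s\xi_2)$. Integrating over the triangle gives the Hermite–Genocchi formula
$$E_sf=\tfrac{s-1}2\,M_sf'' . \tag{10}$$
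For $v=Df$, the definition of $E_b$ gives
$$(1-1/b)\,v=S_1v-b^{-1}S_bv+DE_bf . \tag{11}$$

The theorem will follow by duality from Lemma 4, which rests on the next two lemmas.

**Lemma 2.** *For every test function $f$,*
$$\sup_{t\ge0}\int_t^{t+1}|Df|^2\lesssim\|f\|\,\|Ef\|, \tag{12}$$
$$\|Df\|\lesssim\|f\|^{2/3}\|Ef\|^{1/3}, \tag{13}$$
$$\sup_{t\ge0}\int_t^{t+1}|Df|^2\lesssim\|f'\|\,\|Ef\| . \tag{14}$$

*Proof.* Let $v=Df$. Then $S_1f=f+v$ and $S_sf=f+sv+sE_sf$. Expanding squares,
$$E_s(|f|^2)=(s-1)|v|^2+2\operatorname{Re}\big(\overline{(f+sv)}\,E_sf\big)+s|E_sf|^2 .$$
By (10) and $\|Ef\|\lesssim\|f\|$, for $s\in\mathcal S'$ we have
$$\tfrac12M_s(|f|^2)''=|v|^2+r_s,\qquad\|r_s\|_{L^1}\lesssim\|f\|\,\|Ef\| . \tag{15}$$

*Proof of (12) for three durations.* Since $M_b$ and $M_{b'}$ commute, (15) gives
$$M_{b'}(|v|^2+r_b)=M_b(|v|^2+r_{b'}).$$
Integrating over $[0,\infty)$ yields
$$\int_0^\infty|v(y)|^2\;\mathbb P(\xi_1+b\xi_2\le y<\xi_1+b'\xi_2)\,dy\lesssim\|f\|\,\|Ef\| .$$
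The probability is continuous in $y$ and positive on $[1,b]$. Hence $\int_1^b|v|^2\lesssim\|f\|\|Ef\|$. Applying this to the shifts $S_tf$ proves the bound for all unit intervals in $[1,\infty)$. Identity (11) extends it to $[0,1]$.

*Proof of (12) for integer $b$.* We have $E_b=p(S_1)D^2$, where
$$p(w)=\frac1b\sum_{j=0}^{b-2}(b-1-j)w^j .$$
For $|w|\le1$ with $w\ne1$, the number $b(w-1)p(w)=\sum_{j=1}^{b-1}(w^j-1)$ has negative real part. Also $p(1)>0$. So $p$ has no zero in the closed unit disc, $p(S_1)$ is invertible, and $\|Dv\|\lesssim\|Ef\|$. Therefore
$$\int_t^{t+1}|v|^2=\int_t^\infty\big(|v|^2-|S_1v|^2\big)\le2\|v\|\,\|Dv\|\lesssim\|f\|\,\|Ef\| .$$

*Proof of (13).* For $T\ge1$ take a smooth $w:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals one on $[T,\infty)$, and has $|w''|\lesssim T^{-2}$. Multiply (15) by $w$ and integrate by parts twice. Using (12) on $[0,T]$, we get
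$$\|v\|^2\lesssim T\|f\|\,\|Ef\|+T^{-2}\|f\|^2 .$$
This also holds for $0<T<1$, since $\|v\|\le2\|f\|$. Optimizing over $T$ gives (13).

*Proof of (14).* Write $f=(f-M_bf)+M_bf$. The first part has norm at most $b\|f'\|$ and satisfies $\|E(f-M_bf)\|\le2\|Ef\|$, so (12) handles it. For the second part, (10) gives
$$\|DM_bf\|_\infty^2\le2\|f'\|\,\|M_bf''\|\lesssim\|f'\|\,\|Ef\| .\qquad∎$$

**Lemma 3.** *For any real $b$ and any $\tau>0$, the sum of $1/k$ over the integers $k\ge1$ with*
$$\tau k^{2/3}\le\operatorname{dist}(kb,\mathbb Z)<2\tau k^{2/3}$$
*is at most an absolute constant.*

*Proof.* For such a $k$, let $n$ be an integer nearest to $kb$. Write $(n,k)=j(p,q)$ with $j\ge1$ and $p,q$ coprime. The condition becomes
$$\tau q^{2/3}\le j^{1/3}|qb-p|<2\tau q^{2/3}.$$
For fixed $(p,q)$, all admissible $j$ lie in $[j_0,8j_0)$, where $j_0$ is the least of them. Together they contribute at most $7/q$.

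Every fraction that occurs has $|b-p/q|<2\tau q^{-1/3}$ and $\tau q^{2/3}\le1/2$. Distinct reduced fractions with $Q\le q<2Q$ are at least $1/(4Q^2)$ apart, so at most $1+16\tau Q^{5/3}$ of them occur. The total is therefore at most
$$7\sum_Q\big(Q^{-1}+16\tau Q^{2/3}\big),$$
where $Q$ runs over $1,2,4,\dots$ subject to $\tau Q^{2/3}\le1/2$. Both geometric sums are bounded. ∎

**Lemma 4.** *For every test function $f$ and every $\eta\in(0,1]$,*
$$|Df(0)|^2\lesssim N^2:=\eta\|f'\|^2+\eta^{-1}\|Ef\|^2 .$$

*Proof.* Let $v=Df$, and note that $\|f'\|\|Ef\|\le N^2$. We split $f$ into pieces near the frequencies $2\pi k$, at which the symbol of $D$ vanishes. For $k\in\mathbb Z$ put $e_k(t)=e^{2\pi ikt}$ and
$$g_k=J^2(e_{-k}f),\qquad f_k=e_kg_k,\qquad\varphi_k=J^3g_k,\qquad V_k=\|JD\varphi_k\|_\infty .$$
Multiplication by $e_k$ commutes with $D$. The map $g\mapsto e_kJ(e_{-k}g)$ equals $\int_0^1e^{-2\pi iks}S_s\,ds$, so it is a contraction that commutes with each $E_s$.

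*Step 1: Reduction to the $V_k$.* Let $\omega$ be the six-fold convolution of $h_1$, which is the cardinal B-spline of degree five. We have $JD\varphi_k=J^6(e_{-k}v)$. Up to a factor of modulus one, its value at $t$ is the $k$th Fourier coefficient of the continuous periodic function
$$\theta\mapsto\sum_n\omega(n+\theta)\,v(t+n+\theta).$$
Taking $t=y-\theta$, we obtain for $y\ge1$ and $0\le\theta\le1$
$$\Big|\sum_{n=0}^5\omega(n+\theta)\,v(y+n)\Big|\le\sum_kV_k .$$
The six polynomials $\omega(n+\theta)$ are linearly independent on $[0,1]$; this is the local linear independence of B-splines [14]. Hence $|v(y)|\lesssim\sum_kV_k$ for $y\ge1$.

We also have $\|E_bf\|_\infty^2\le2\|E_bf\|\|E_bf'\|\lesssim N^2$, and $V_0\lesssim N$ by (14). Evaluating (11) at zero gives
$$|v(0)|\lesssim N+\sum_{k\ne0}V_k . \tag{16}$$

*Step 2: Orthogonality.* Parseval's identity on $[t,t+1]$, integrated over $t$, gives $\sum_k\|J(e_{-k}g)\|^2\le\|g\|^2$ for any test function $g$. Computing $g_k'$ in two ways gives the first of the identities
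$$2\pi ik\,g_k=J^2(e_{-k}f')-J(e_{-k}Df),\qquad E_sf_k=e_kJ^2(e_{-k}E_sf).$$
For $k\ne0$ define $\varepsilon_k=\eta|k|$ and $N_k=\|f_k\|+\|Ef_k\|/\varepsilon_k$. It follows that
$$\sum_{k\ne0}\eta k^2N_k^2\lesssim N^2 . \tag{17}$$

*Step 3: A single frequency.* Let $\mu_k=\operatorname{dist}(kb,\mathbb Z)$ and $\alpha_k=\mu_k\varepsilon_k^{-2/3}$. Let $\psi(\alpha)=\min(\alpha,\alpha^{-1/2})$, with $\psi(0)=0$. We claim that
$$V_k^2\lesssim\gamma_k\varepsilon_kN_k^2,\qquad\gamma_k=\begin{cases}\psi(\alpha_k)+\varepsilon_k^{1/27},&\varepsilon_k\le1,\\ \varepsilon_k^{-1},&\varepsilon_k>1 .\end{cases} \tag{18}$$

By homogeneity assume $N_k=1$, and drop the index from $\varepsilon,\mu,\alpha,\varphi$. If $\varepsilon>1$, the claim follows from $V_k\le\|D\varphi\|\le2$.

Let $\varepsilon\le1$. Three applications of (13) give
$$\|Df_k\|\lesssim\varepsilon^{1/3},\qquad\|D^2f_k\|\lesssim\varepsilon^{5/9},\qquad\|D^3f_k\|\lesssim\varepsilon^{19/27}.$$
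Since $\varphi^{(j)}=J^{3-j}D^jg_k$ for $j\le3$, we have
$$\|\varphi\|\le1,\qquad\|\varphi'\|\lesssim\varepsilon^{1/3},\qquad\|\varphi'''\|\lesssim\varepsilon^{19/27}.$$
The contraction property noted above gives $\|E(e_k\varphi)\|\le\varepsilon$.

Put $\rho=e^{2\pi ikb}$, so that $|\rho-1|\asymp\mu$. By (10),
$$e_{-k}E_b(e_k\varphi)=\frac{\rho-1}b\,S_b\varphi+\frac{b-1}2\,M_b\varphi'' .$$
Since $\|M_b\varphi''-\varphi''\|\le b\|\varphi'''\|$, we obtain
$$\Big\|\frac{\rho-1}b\,S_b\varphi+\frac{b-1}2\,\varphi''\Big\|\lesssim\varepsilon^{19/27}. \tag{19}$$

Suppose first that $\alpha\le1$. By (19), $\|\varphi''\|\lesssim\mu+\varepsilon^{19/27}$. Thus
$$V_k^2\le\|D\varphi\|_\infty^2\le2\|\varphi'\|\,\|\varphi''\|\lesssim\varepsilon\,(\alpha+\varepsilon^{1/27}).$$

Suppose next that $\alpha>1$. Apply $J_T$ to the function in (19), with $T=\mu^{-1/2}\ge1$. We have $\|J_T\varphi''\|\le2\|\varphi'\|/T$ and $\|\varphi-J_TS_b\varphi\|\le(T+b)\|\varphi'\|$. Hence
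$$\|\varphi\|\lesssim\varepsilon^{1/3}\mu^{-1/2}+\varepsilon^{19/27}\mu^{-1}\le\alpha^{-1/2}+\varepsilon^{1/27}.$$
Applying (12) to $e_k\varphi$ now gives
$$V_k^2\le\sup_t\int_t^{t+1}|D\varphi|^2\lesssim\varepsilon\,(\alpha^{-1/2}+\varepsilon^{1/27}).$$
This proves (18).

*Step 4: Summation.* By Cauchy–Schwarz, (17) and (18),
$$\Big(\sum_{k\ne0}V_k\Big)^2\lesssim N^2\sum_{k\ge1}\frac{\gamma_k}k .$$
The sums $\sum_{k>1/\eta}(\eta k^2)^{-1}$ and $\sum_{k\le1/\eta}(\eta k)^{1/27}/k$ are bounded uniformly in $\eta$. For the remaining terms, group the $k$ according to $2^j\le\alpha_k<2^{j+1}$ and apply Lemma 3 with $\tau=2^j\eta^{2/3}$. This gives
$$\sum_{k\ge1}\frac{\psi(\alpha_k)}k\lesssim\sum_{j\in\mathbb Z}\min(2^j,2^{-j/2})<\infty .$$
The lemma follows from (16). ∎

*Completion of the proof of Theorem 2.* Consider real test functions. By Lemma 4, $Df(0)$ is a linear functional of the vector $\big(\eta^{1/2}f',(\eta^{-1/2}E_sf)_{s}\big)$, with norm $O(1)$ on a subspace of a product of $L^2$ spaces. The Hahn–Banach and Riesz theorems give $\bar x,\bar y_s\in L^2(0,\infty)$ with $\|\bar x\|^2\lesssim\eta$, $\|\bar y_s\|^2\lesssim\eta^{-1}$ and
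$$Df(0)=\langle\bar x,f'\rangle-\sum_s\langle\bar y_s,E_sf\rangle .$$

Now $Df(0)=\langle h_1,f'\rangle$ and $\langle y,D_sf\rangle=\langle y*h_s,f'\rangle$. Derivatives of test functions are dense in $L^2(0,\infty)$, so almost everywhere
$$\bar x=h_1+\sum_s\bar y_s*(h_s-h_1).$$

Set $y_s=\bar y_s*h_\eta$. Then $x=(h_1-h_1*h_\eta)+\bar x*h_\eta$. The first term is bounded by one and supported on a set of measure at most $2\eta$. All four bounds follow from $\|g*h_\eta\|\le\|g\|$ and $\|g*h_\eta\|_\infty\le\eta^{-1/2}\|g\|$. ∎

### F. Proof of Proposition 4

Choose $\mathcal S'\subset\mathcal S$ as in Theorem 2. Let $\eta=K\ell/\lambda$ with $K$ a large constant; we may assume that $\eta\le1$. Put $U_s=y_s*d\tilde A$. By Theorem 2,
$$\sqrt{8\lambda\ell}\,\|y_s\|+4\ell\|y_s\|_\infty\lesssim\lambda\,(K^{-1/2}+K^{-1}),$$
with a constant independent of $K$. For large $K$, (2) therefore gives $\mathbb P(|U_s(t)|>\lambda/8)\le2\delta^4$. Also $\mathbb EU_s(t)^2\le\lambda\|y_s\|^2\lesssim\lambda^2$.

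Lemma 1 now gives $Y=\lambda+x*d\tilde A+R$ for $t\ge d$. By (2), except with probability $2\delta^4$,
$$|x*d\tilde A(t)|\lesssim\sqrt{\lambda\ell\eta}+\ell\lesssim\ell .$$
Thus $Y(t)\le\lambda+O(\ell)$ with probability at least $1-\delta$. ∎

## References

[1] A. Anand and G. de Veciana, "Resource allocation and HARQ optimization for URLLC traffic in 5G wireless networks," arXiv:1804.09201, 2018.

[2] C.-P. Li, J. Jiang, W. Chen, T. Ji, and J. Smee, "5G ultra-reliable and low-latency systems design," in *Proc. EuCNC*, 2017.

[3] P. Yang, X. Xi, T. Q. S. Quek, J. Chen, X. Cao, and D. Wu, "How should I orchestrate resources of my slices for bursty URLLC service provision?" arXiv:1912.00579, 2019.

[4] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Operations Research*, vol. 29, 1981.

[5] Y. Nakahira, A. Ferragut, and A. Wierman, "Generalized exact scheduling: A minimal-variance distributed deadline scheduler," arXiv:2004.12280, 2020.

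[6] J. S. Kaufman, "Blocking in a completely shared resource environment with state dependent resource and residency requirements," in *Proc. IEEE INFOCOM*, 1992.

[7] I. D. Moscholios, "Probabilistic retry and threshold multirate loss models for impatient calls," *Telecom*, vol. 2, no. 1, pp. 28–41, 2021.

[8] S. Ghanbarian, A. Mukhopadhyay, R. R. Mazumdar, and F. M. Guillemin, "On optimal server allocation for moldable jobs with concave speed-up," in *Proc. ACM MobiHoc*, 2024.

[9] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Automatic Control*, vol. 17, 1972.

[10] A. Bušić and S. Meyn, "Passive dynamics in mean field control," in *Proc. IEEE CDC*, 2014.

[11] S. D. Casey and D. F. Walnut, "Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms," *SIAM Review*, vol. 36, 1994.

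[12] I. M. Johnstone and M. Raimondo, "Periodic boxcar deconvolution and Diophantine approximation," *Annals of Statistics*, vol. 32, 2004.

[13] P. Reynaud-Bouret, "Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities," *Probability Theory and Related Fields*, vol. 126, 2003.

[14] C. de Boor, *A Practical Guide to Splines*. Springer, 1978.
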